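# Adaptation and synaptic filtering together can make the timescale of a random network bistable near the onset of chaos

Claude

*Autonomous unpublished manuscript*

## Abstract

The timescale of activity in a random recurrent network is usually computed from the properties of its neurons and synapses, as if these determined it. We prove that they need not. We study rate networks with independent Gaussian couplings, an error-function nonlinearity and linear hidden variables, taking the limit of many neurons before the limit of long times.

With one synaptic filter and no adaptation, the mean-field equations have at most one fluctuating state with a spectral density. With strong adaptation and a slow synapse, two chaotic states coexist in a narrow open region of parameters near the onset of chaos. One inherits the synaptic timescale and the other does not, so the ratio of their correlation times can be arbitrarily large. Each state can be set by a transient protocol, resists weak disturbances, and is then maintained by the autonomous network.

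The proof rests on envelope equations for the onset of chaos, which we justify for filters with finitely many non-degenerate, non-resonant gain peaks. They also give linear units, with a transmission delay, for which a network near onset has any number of attracting chaotic states, with correlation times close to any prescribed ratios.

## Introduction

Cortical activity fluctuates over times much longer than the membrane time constant. These timescales differ between areas [1], and within an area they change with attention [2]. A natural source of slow dynamics lies inside single cells, in adaptation currents and synaptic conductances. This raises the question of how cellular time constants are converted into network timescales.

Beiran and Ostojic [3] addressed this question by adding one hidden variable to each unit of a random rate network [4]. They found that the network slows down in proportion to a synaptic time constant, whereas adaptation produces oscillatory fluctuations whose timescale saturates. They pointed out that the two mechanisms could be combined, and left open what adaptation contributes to computation. Muscinelli, Gerstner and Schwalger [5] independently described the oscillatory state and wrote the mean-field equations for general linear units. Both studies solved these equations by numerical iteration and reported one fluctuating state for each set of parameters.

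Coexisting chaotic states are known in other settings. They arise from low-rank or Hebbian structure in the connectivity [6,7] and from static baseline inputs [8], and they are told apart by a mean activity or an overlap with a pattern. Diverse timescales arise from heterogeneous self-couplings [9], and adaptation has recently been combined with low-rank structure [10]. To our knowledge, coexisting chaotic states that differ in timescale have not been found for identical linear units with unstructured couplings.

Here we show that the two mechanisms of [3], acting together, produce such states. The states have zero mean and, to leading order, the same variance. We construct them and prove that they are stable under the full time-dependent mean-field dynamics.

## Results

We consider $N$ units, each with an input current $x_i$, an adaptation variable $w_i$ and a synaptic variable $s_i$. In units of the membrane time constant,

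$$\dot x_i=-x_i-g_ww_i+s_i,\qquad \tau_w\dot w_i=-w_i+x_i,\qquad \tau_s\dot s_i=-s_i+g\,\xi_i. \tag{1}$$

The recurrent input is $\xi_i=\sum_jJ_{ij}\phi(x_j)$. Throughout, the $J_{ij}$ are independent $\mathcal N(0,1/N)$ variables and $\phi(x)=\int_0^xe^{-u^2/2}du$.

Eq (1) says that $x_i$ is $\xi_i$ passed through a linear filter with transfer function

$$h(z)=\frac{g\,(1+\tau_wz)}{[(1+z)(1+\tau_wz)+g_w]\,(1+\tau_sz)}. \tag{2}$$

More generally, a *filter* is a real, strictly proper rational function with poles in $\operatorname{Re}z<0$, multiplied by a delay factor $e^{-Dz}$ with $D\ge0$.

### Single unit: two competing frequency bands

Adaptation favours a band of non-zero frequencies, and synaptic filtering favours low frequencies. For fixed $\tau_w$ and large $g_w$, there is a value $\tau_s=\tau_*$ at which $|h(i\omega)|$ attains its maximum at exactly three points, $0$ and $\pm\omega_0$ (see *Methods*). As $g_w\to\infty$,

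$$\omega_0\sim\sqrt{g_w/\tau_w},\qquad \tau_*\sim\frac{\tau_w^{3/2}}{1+\tau_w}\sqrt{g_w}.$$

The peak at zero has width about $1/\tau_*$. The other two have width about $1/\tau_f$, where $\tau_f=2\tau_w/(1+\tau_w)<2$.

### Fluctuating activity: states and their stability

We write $u(\tau)=\int\hat u(\omega)e^{i\omega\tau}d\omega$ and call $\hat u$ the spectrum of $u$. A **state** is a non-zero autocorrelation function $\Delta$, with a spectral density, that solves the stationary mean-field equation

$$\hat c(\omega)=(1-c(0))\,|h(i\omega)|^2\,\widehat{\arcsin c}\,(\omega),\qquad c=\frac{\Delta}{1+\Delta(0)}. \tag{3}$$

Its correlation time is $t_c=\sup\{\tau:|\Delta(\tau)|\ge\Delta(0)/10\}$.

A state is **chaotic** if the mean-field equation for the covariance of an infinitesimal perturbation has an exponentially growing solution. This is the criterion of [4], and every state satisfies it (Lemma 1).

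To decide whether the network can hold a state, we turn on the recurrent input while fading out an external drive:

$$\xi_i(t)=\sin\theta(t)\sum_jJ_{ij}\phi(x_j(t))+\cos\theta(t)\,\xi_i^0(t)+I_i(t). \tag{4}$$

Here $\theta=0$ for $t\le0$, $\theta=\pi/2$ for $t\ge R$, and $\theta$ is linear in between. The drives $\xi_i^0$ are stationary with covariance $\arcsin c$. The disturbances $I_i$ are continuous and vanish outside a bounded subinterval of $[0,\infty)$, of any length. Both are centred Gaussian processes, independent of each other and of $J$, and i.i.d. across units. Eventually the network is autonomous. The limit

$$\Gamma(t,t')=\lim_{N\to\infty}\frac1N\sum_ix_i(t)x_i(t')$$

exists in probability. We call the state **attracting** if:

- $\sup_{t,t'}|\Gamma(t,t')-\Delta(t-t')|\to0$ as $R\to\infty$ and $\sup_t\operatorname{Var}I_i(t)\to0$;
- once $R$ is large enough and this variance is small enough, $\Gamma(t+\tau,t)\to\Delta(\tau)$ as $t\to\infty$, for every $\tau$.

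### Synaptic filtering alone

Without adaptation, the parameters determine the timescale.

**Theorem 1.** *If $g_w=0$, then for all $g,\tau_s>0$ the network (1) has at most one state.*

### Adaptation and synaptic filtering together

Our main result is that adaptation can destroy this uniqueness.

**Theorem 2.** *Fix $\tau_w>0$ and $a\in(3/23,\,6/23)$. Put $b=1-a$ and*

$$\delta=\tfrac38b^2+\tfrac52a^2. \tag{5}$$

*Let $g_w$ be sufficiently large, then let $\varepsilon>0$ be sufficiently small, and choose $g$ and $\tau_s$ so that*

$$g=\frac{1+g_w}{\sqrt{1-\sqrt6\,\varepsilon}},\qquad 1+\tau_s^2\omega_0^2=(1+\varepsilon^2\delta)(1+\tau_*^2\omega_0^2). \tag{6}$$

*Then the network (1) has two attracting chaotic states. Both have variance $\sqrt6\,\varepsilon(1+o(1))$, and*

$$\frac{\Delta_F(\tau)}{\Delta_F(0)}=\operatorname{sech}\Big(\sqrt{\tfrac38}\,\frac{\varepsilon\tau}{\tau_f}\Big)\cos\omega_0\tau+o(1),$$

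$$\frac{\Delta_S(\tau)}{\Delta_S(0)}=a\operatorname{sech}\Big(\frac{a\,\varepsilon\tau}{\sqrt2\,\tau_s}\Big)+b\operatorname{sech}\Big(\sqrt{\tfrac38}\,\frac{b\,\varepsilon\tau}{\tau_f}\Big)\cos\omega_0\tau+o(1).$$

*The errors vanish uniformly in $\tau$ as $\varepsilon\to0$ and then $g_w\to\infty$. The two states persist in an open neighbourhood of these values of $(g,g_w,\tau_w,\tau_s)$.*

The fast state has $t_c$ of order $1/\varepsilon$. Since $a>1/10$, the slow state has $t_c$ of order $\tau_s/\varepsilon$. Their ratio grows like $\sqrt{g_w}$. Whether this network inherits its synaptic time constant depends on its history.

The mechanism is competition between bands. Saturation fixes the total variance, and the nonlinearity gives each band an extra gain that grows with its share. When the oscillatory band holds all the variance, its extra gain keeps the slow band subcritical, even though the slow peak is higher by a relative amount $\varepsilon^2\delta$. This works for $\delta<3/8$. A slow band holding a share $a$ is instead in equilibrium when Eq (5) holds. The right side of Eq (5) falls from $3/8$ at $a=0$ to a minimum at $a=3/23$, and returns to $3/8$ at $a=6/23$. The rising part of this curve is the slow state.

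### General filters: envelope equations

Let $k_\varepsilon$, $\varepsilon\ge0$, be filters with a common delay and monic denominators of fixed degree. Suppose each coefficient has the form $\text{const}+\varepsilon^2\,\text{const}+o(\varepsilon^2)$. We make two assumptions.

**(F1) Non-degenerate peaks.** $|k_0(i\omega)|\le1$, with equality on a non-empty finite set $\Omega$. For $\omega\in\Omega$,
$$|k_\varepsilon(i\omega+i\varepsilon p)|^{-2}=1+\varepsilon^2(\delta_\omega+d_\omega p^2)+o(\varepsilon^2),\qquad d_\omega>0.$$

**(F2) Non-resonance.** For $\omega,\omega'\in\Omega$, $k_0(i\omega)k_0(i\omega')=1$ only if $\omega'=-\omega$.

The group delays $\ell_\omega=-\operatorname{Re}(k_0'/k_0)(i\omega)$, $\omega\in\Omega$, are positive by Hopf's boundary lemma.

Let $\mathcal A$ be the Wiener algebra, with norm $\|u\|=\int|\hat u|$. Finite families $u=(u_\omega)$ in $\mathcal A$ have norm $\sum\|u_\omega\|$ and product $(uv)_\omega=\sum_{\omega'}u_{\omega'}v_{\omega-\omega'}$. The envelope equations for a number $m$ and functions $A=(A_\omega(r))_{\omega\in\Omega}$ are

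$$(m+\delta_\omega-d_\omega\partial^2)A_\omega=(A^3)_\omega,\qquad\sum_{\omega}A_\omega(0)=1. \tag{7}$$

A solution is **admissible** if it has the following three properties.

**(A1)** For all $\omega\in\Omega$, $m+\delta_\omega>0$ and $A_\omega=A_{-\omega}\in\mathcal A$ is real and even. Each $A_\omega$ is either zero (*silent*) or has an almost everywhere positive spectrum.

**(A2)** The operator $u\mapsto\big((m+\delta_\omega-d_\omega\partial^2)^{-1}(3A^2u)_\omega\big)_\omega$, with input and output restricted to the silent components, has norm less than one.

**(A3)** For every $\mu\ge0$ and real $\nu$, with $z_\omega=\mu+i\nu\ell_\omega$, the system

$$(z_\omega+m+\delta_\omega-d_\omega\partial^2)u_\omega=(3A^2u)_\omega-yA_\omega,\qquad\sum_\omega u_\omega(0)=0 \tag{8}$$

has no non-zero solution $(u,y)\in\mathcal A^\Omega\times\mathbb C$ with $u_{-\omega}(r)=u_\omega(-r)$.

**Theorem 3.** *Assume (F1) and (F2), and let $(A,m)$ be admissible. For all small $\varepsilon>0$, the network with filter $h=(1-\sqrt6\,\varepsilon)^{-1/2}k_\varepsilon$ has an attracting chaotic state that satisfies, uniformly in $\tau$,*

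$$\Delta(\tau)=\sqrt6\,\varepsilon\Big(\sum_{\omega\in\Omega}A_\omega(\varepsilon\tau)e^{i\omega\tau}+o(1)\Big).$$

For a single peak at zero, Eq (7) gives the classical sech profile of [4].

### Any number of timescales

With more hidden variables, there is no bound on the number of states.

**Theorem 4.** *Given $T_1,\dots,T_n>0$, there is a filter $k_0$, with a delay, that has the following property. For all small $\varepsilon>0$, the network with $h=(1-\sqrt6\,\varepsilon)^{-1/2}k_0$ has $n$ distinct attracting chaotic states. As $\varepsilon\to0$, their correlation times satisfy $\varepsilon\,t_c^{(j)}\to C_*T_j$, where $C_*>0$ is a numerical constant.*

## Discussion

The properties of single units do not always determine the timescale of a random network. Three linear variables per unit suffice to give two attracting chaotic states, of which only one carries the slow synaptic timescale.

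This gives one answer to the question in [3] about the function of adaptation. By Theorem 1, a synaptic filter alone leaves the network with at most one state. By Theorem 2, adding adaptation lets it store a bit in its power spectrum, with no structure in the couplings. Theorem 4 extends this storage to any number of alternatives.

The results have limits. We use Gaussian couplings and an odd sigmoid, whereas [3] uses sparse excitatory-inhibitory couplings and a threshold-linear function. Bistability is proved close to onset, in a window of $\tau_s$ whose relative width is of order $\varepsilon^2$. The proof gives no numerical bounds on $\varepsilon$ or $g_w$. Chaos is meant in the mean-field sense, and we do not estimate how long a finite network holds either state. It remains open how far bistability extends from onset, and whether adaptation alone always gives a unique state.

## Methods

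### Notation

The norm of $\mathcal A$ dominates the supremum norm and equals $u(0)$ when $\hat u\ge0$. It is unchanged by dilation and by multiplication by $e^{i\omega\tau}$. A bounded function $K(\omega)$ acts as a Fourier multiplier, written $K[u]$, with norm $\sup|K|$. Justifying envelope equations in this algebra is an established technique for nonlinear waves [11]. We use three facts.

**(W1)** If $K$ is continuous and vanishes at infinity, and $B\in\mathcal A$, then $u\mapsto K[Bu]$ is compact. This follows from the Kolmogorov–Riesz criterion.

**(W2)** If $f,B\in\mathcal A$, then $f(\eta r)B(r)\to f(0)B(r)$ in $\mathcal A$ as $\eta\to0$.

**(W3)** Suppose $u=K[\Psi(u)]$, where $u$ is real and even, $K\ge0$, and $\Psi$ is a power series with non-negative coefficients that converges beyond $\|u\|$. Let $u^\sharp$ have spectrum $|\hat u|$, and put $u^-=(u^\sharp-u)/2$. Then

$$\widehat{u^-}\le\mathbf 1_{\{\hat u<0\}}\,K\,\big(\Psi'(u^\sharp)u^-\big)^\wedge. \tag{9}$$

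Indeed, the spectrum of $\Psi(u)$ is bounded in modulus by that of $\Psi(u^\sharp)$. Its negative part is therefore at most the spectrum of $(\Psi(u^\sharp)-\Psi(u))/2$. Telescoping each monomial gives Eq (9). The same proof applies to systems.

### Single neuron dynamics

Put $\alpha=1+1/\tau_w$, $\Lambda=(1+g_w)/\tau_w$ and $B=2\Lambda-\alpha^2$. The filter (2), divided by $h(0)=g/(1+g_w)$, is

$$k(z)=\frac{\Lambda(1+\tau_wz)}{(z^2+\alpha z+\Lambda)(1+\tau_sz)}.$$

With $u=\omega^2$ and $x=\tau_s^{-2}$,

$$|k(i\omega)|^{-2}=1+\frac{\tau_s^2\,u\,[u^2-(B-x)u+\Lambda^2-x(B+\Lambda^2\tau_w^2)]}{\Lambda^2(1+\tau_w^2u)}.$$

The bracket is a perfect square exactly when $x^2+(2B+4\Lambda^2\tau_w^2)x=4\Lambda^2-B^2$. For large $\Lambda$ this has one positive root, $x=\tau_*^{-2}\sim\alpha^2/(\Lambda\tau_w^2)$. The bracket is then $(u-\omega_0^2)^2$, with $\omega_0^2=(B-x)/2=\Lambda+O(1)$.

Under Eq (6), condition (F1) therefore holds with $\Omega=\{0,\pm\omega_0\}$ and

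$$\delta_0=0,\qquad\delta_{\pm\omega_0}=\delta,\qquad d_0=\frac{\tau_*^2\omega_0^4}{\Lambda^2}\sim\tau_*^2,\qquad d_{\pm\omega_0}=\frac{4d_0}{1+\tau_w^2\omega_0^2}\to\tau_f^2. \tag{10}$$

Also $k_0(0)=1$ and $k_0(\pm i\omega_0)\to\mp i$, so (F2) holds for large $g_w$. Finally $\ell_0\sim\tau_*$ and $\ell_{\pm\omega_0}\to\tau_f$, so $\ell_0\ge\ell_{\pm\omega_0}$.

### Dynamical mean field theory

Let $\mathcal H$ apply the filter $h$ to both arguments of a kernel. If $x$ is a centred Gaussian process with covariance $\Gamma$, the arcsine formula [12] gives

$$\mathbb E\,\phi(x(t))\phi(x(t'))=F(\Gamma)(t,t'):=\arcsin\frac{\Gamma(t,t')}{\sqrt{(1+\Gamma(t,t))(1+\Gamma(t',t'))}}.$$

Write $\theta=\theta(t)$ and $\theta'=\theta(t')$, and let $C_I$ be the covariance of $I_i$. Under Eq (4),

$$\Gamma=\mathcal H\big[\sin\theta\sin\theta'\,F(\Gamma)+\cos\theta\cos\theta'\arcsin c(t-t')+C_I\big]. \tag{11}$$

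This finite-time limit is standard. It follows from the master theorem of [13], which concerns finite computations that start from Gaussian vectors with i.i.d. coordinates and alternate Lipschitz coordinatewise maps with multiplications by $J$. Empirical averages of polynomially bounded functions then converge almost surely. The products $Jv$ behave as centred jointly Gaussian variables, independent of the initial vectors, with covariances $\lim N^{-1}v\cdot v'$.

Freezing $\phi(x_j(t))$ between the points of a time grid gives such a computation, and hence a discretized Eq (11). On the event $\|J\|\le3$, whose probability tends to one, Gronwall's inequality shows that the discretization error in the norm $N^{-1/2}\|\cdot\|_2$ vanishes in mean with the mesh, uniformly in $N$. Refining the grid gives the existence of $\Gamma$ and Eq (11).

For a state, put $V=(1-c^2)^{-1/2}$. The correlation of $\phi'(x)$ is $(1-c(0))V$, so the covariance of an infinitesimal perturbation obeys $X=(1-c(0))\,\mathcal H[V(t-t')X]$.

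**Lemma 1.** *Every state satisfies $\beta:=(1-c(0))\sup|h(i\omega)|^2<1$ and decays exponentially. The map $\gamma\mapsto e^{\gamma\tau}c\in\mathcal A$ is continuous near $\gamma=0$. The perturbation equation has a solution $e^{\lambda(t+t')}u(t-t')$ with $\lambda>0$, $u\ne0$ and $\hat u\ge0$.*

*Proof.* Put $G=(1-c(0))|h(i\omega)|^2$ and $n=\arcsin c-c$, so that $(1-G)\hat c=G\hat n$. The spectrum $\hat n$ is a positive combination of all odd convolution powers of $\hat c$ of order at least three. Since $\hat c*\hat c$ is bounded below near zero, $\hat n$ is bounded below on every compact set. Hence $G\le1$. Equality at a point would make $\hat c$ non-integrable, so $\beta<1$.

Thus $c=K[n]$, where $K=G/(1-G)$ is rational, has no real poles and is $O(\omega^{-2})$. Its kernel decays exponentially, and $n/c\to0$ at infinity. For small $\gamma>0$, this bounds $\sup_\tau\min(e^{\gamma|\tau|},M)|c(\tau)|$ uniformly in $M$. Continuity follows by writing $e^{\gamma\tau}c$ as the integrable multiplier $K(\omega+i\gamma)$ applied to $e^{\gamma\tau}n\in L^1$.

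For $\lambda\ge0$ let $M_\lambda$ be the multiplier $\sqrt{1-c(0)}\,|h(\lambda+i\omega)|$, and put $B_\lambda=M_\lambda VM_\lambda$ on $L^2$. By the maximum principle, its essential spectrum lies in $[0,\beta]$. For $f=M_0\arcsin c$, Eq (3) gives

$$\langle f,B_0f\rangle=\int c^2V>\int c\arcsin c=\|f\|_2^2.$$

The norm of $B_\lambda$ is continuous in $\lambda$ and tends to zero. So for some $\lambda>0$ its largest eigenvalue is one. Since $B_\lambda$ preserves non-negative spectra, the eigenfunction $f_\lambda$ can be chosen with a non-negative spectrum. Take $u=M_\lambda f_\lambda$. ∎

### From linear stability to attraction

**Lemma 2.** *A state is attracting if, for all $\kappa\in[0,1]$ and real $\nu$, the equation*

$$u=H\big[Vu-\cos(\nu\tau/2)\,cV\,u(0)\big],\qquad H(\omega)=\kappa(1-c(0))\,h(\tfrac{i\nu}2+i\omega)\,h(\tfrac{i\nu}2-i\omega), \tag{12}$$

*has no non-zero even solution in $\mathcal A$.*

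*Proof.* The derivative of $F$ at the state is

$$\mathcal DX(t,t')=(1-c(0))\,V(t-t')\Big[X(t,t')-\tfrac12c(t-t')\big(X(t,t)+X(t',t')\big)\Big].$$

Put $L=\mathcal{HD}$ and $Q_T=\{t,t'\le T\}$.

*Step 1: invertibility.* Consider symmetric kernels $X=\int e^{i\nu(t+t')/2}u_\nu(t-t')\,d\nu$ with norm $\int\|u_\nu\|\,d\nu$. They form the symmetric part $\mathcal A_2$ of the Wiener algebra of the plane. The operator $\kappa L$ acts on each $u_\nu$ by the right side of Eq (12). This is a multiplier of norm at most $\beta$ plus a compact operator. It is norm-continuous in $(\kappa,\nu)$ and tends to zero as $|\nu|\to\infty$. By the Fredholm alternative, $1-\kappa L$ is invertible on $\mathcal A_2$, uniformly in $\kappa$.

Conjugating $L$ by $e^{\gamma(t+t')}$ replaces $h(z)$ by $h(z-\gamma)$, and replaces $c$ by $e^{\pm\gamma\tau}c$ in the two diagonal terms. By Lemma 1, the conjugated operator $L^\gamma$ tends to $L$ in norm as $\gamma\to0$. Fix a small $\gamma>0$ such that $1-\kappa L^\gamma$ is invertible for all $\kappa\in[0,1]$.

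*Step 2: no bounded solutions in the past.* By causality, $L^\gamma$ preserves the closed subspace of kernels vanishing on $Q_0$. The set of $\kappa$ for which $(1-\kappa L^\gamma)^{-1}$ also preserves it contains $0$, is closed, and is open by a Neumann series. It is therefore $[0,1]$.

Let $X$ be bounded, continuous and symmetric, with $X=\kappa LX$ on $Q_0$. The kernel $f=e^{\gamma(t+t')}\kappa\mathcal H[\mathbf 1_{Q_0}\mathcal DX]$ lies in $\mathcal A_2$, because it is a convolution of two $L^2$ functions. On $Q_0$ it equals $e^{\gamma(t+t')}X$, so $(1-\kappa L^\gamma)f$ vanishes there. Hence $X=0$ on $Q_0$.

The same argument, without symmetry, applies to $X=\kappa(1-c(0))\mathcal HX$, whose multiplier has norm at most $\beta$.

*Step 3: a uniform estimate.* There are $C_1,R_0$ such that, for $R\ge R_0$ and any $T$, every bounded continuous symmetric solution of $X=\mathcal H[\sin\theta\sin\theta'\,\mathcal DX+e]$ on $Q_T$ satisfies

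$$\sup_{Q_T}|X|\le C_1\sup_{Q_T}|e|. \tag{13}$$

The same holds for $\theta\equiv\pi/2$.

Otherwise there are solutions with $\sup|X_n|=1$ and $\sup|e_n|\to0$, for which the slope of $\theta_n$ tends to zero. They are equicontinuous because the impulse response is integrable. Choose $t_n\ge t_n'$ with $|X_n(t_n,t_n')|\ge1/2$, and pass to a subsequence.

If $t_n-t_n'$ is bounded, translate by $(t_n,t_n)$. If it diverges, translate by $(t_n,t_n')$, so that locally $V\to1$ and $c\to0$. In both cases $\sin\theta\sin\theta'$ tends locally to a constant $\kappa\in[0,1]$. Dominated convergence gives a non-zero solution on $Q_0$ of one of the two equations in Step 2, a contradiction.

*Step 4: the nonlinear equation.* Let $X=\Gamma-\Delta(t-t')$, which is uniformly continuous and vanishes on $Q_0$. By Eq (11), it solves the equation of Step 3 with

$$e=(\cos(\theta-\theta')-1)\arcsin c(t-t')+C_I+O\big(\sup_{Q_T}|X|^2\big).$$

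The supremum $e_0$ of the first two terms tends to zero as $R\to\infty$ and $\sup\operatorname{Var}I_i\to0$. When $e_0$ is small, Eq (13) and continuity in $T$ give $\sup|X|\le2C_1e_0$ for all time.

Any locally uniform limit of $X(\cdot+t_n,\cdot+t_n)$ with $t_n\to\infty$ solves the equation with $\theta\equiv\pi/2$ and only the quadratic error. It is small, so Eq (13) forces it to vanish. ∎

### Envelope equations: proof of Theorem 3

Put $c=\sqrt6\,\varepsilon C$ and $\arcsin c=\sqrt6\,\varepsilon\,(C+\varepsilon^2\Psi(C))$. The series $\Psi(C)=C^3+O(\varepsilon^2)$ has non-negative coefficients. Introduce an unknown $m'$ near $m$, and the multipliers

$$H(\omega)=\kappa(1-\varepsilon^2m')\,k_\varepsilon(\tfrac{i\nu}2+i\omega)\,k_\varepsilon(\tfrac{i\nu}2-i\omega),\qquad K=\frac{\varepsilon^2H}{1-H}.$$

Requiring $1-\varepsilon^2m'=(1-c(0))/(1-\sqrt6\,\varepsilon)$ makes $H$ the multiplier of Eq (12). At $\kappa=1$ and $\nu=0$, Eq (3) becomes

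$$C=K[\Psi(C)],\qquad C(0)=1+\varepsilon m'(1-\sqrt6\,\varepsilon)/\sqrt6. \tag{14}$$

**The multiplier.** For $\omega\in\Omega$, as $\varepsilon,1-\kappa,\nu,p\to0$ and $m'\to m$, Taylor expansion gives

$$1-H(\omega+p)=\big[1-\kappa+i\nu\ell_\omega+\varepsilon^2(m+\delta_\omega)+d_\omega p^2\big](1+o(1)). \tag{15}$$

By (F1) and (F2), $|1-H(\omega)|$ is bounded below when $(\kappa,\nu,\omega)$ stays away from $\{1\}\times\{0\}\times\Omega$.

Put $\zeta=(1-\kappa+|\nu|)/\varepsilon^2$, and first suppose that $\zeta$ stays bounded as $\varepsilon\to0$. Along a subsequence, $(1-\kappa+i\nu\ell_\omega)/\varepsilon^2$ tends to a number $z_\omega$ of the form in (A3). Then, uniformly in frequency,

$$K=\sum_{\omega\in\Omega}K_\omega\Big(\frac{\cdot-\omega}{\varepsilon}\Big)+o(1),\qquad K_\omega(p)=\frac1{z_\omega+m+\delta_\omega+d_\omega p^2}.$$

For a finite family $B$, let $EB(\tau)=\sum B_\omega(\varepsilon\tau)e^{i\omega\tau}$. The map $E$ is multiplicative and $\|EB\|\to\|B\|$. The last display has two consequences for fixed $B$.

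1. $K[EB]=E\big((K_\omega[B_\omega])_{\omega\in\Omega}\big)+o(1)$.
2. If $f_\varepsilon$ is bounded in $\mathcal A$, then along a subsequence $K[f_\varepsilon EB]=Ev+o(1)$ for some $v\in\mathcal A^\Omega$.

The second follows by rescaling around each $\omega\in\Omega$ and applying (W1).

**A linear estimate.** If $C=EA+o(1)$, $m'\to m$ and $\zeta$ is bounded, then for small $\varepsilon$, all even $u$ and all $y\in\mathbb C$,

$$\|u\|+|y|\le C_2\big(\|u-K[3C^2u-yC]\|+|u(0)|\big). \tag{16}$$

If not, normalize the left side to one while the bracket tends to zero. The two consequences above give a subsequence with $u=E\bar u+o(1)$ and $y\to\bar y$. The first then shows that $(\bar u,\bar y)$ is a non-zero solution of Eq (8) with the required symmetry. This contradicts (A3).

**Existence.** Regard Eq (14) as an equation for a real even $C$ and a real $m'$. At $(EA,m)$ its residual is $o(1)$, by Eq (7). Since $\partial_{m'}K=-K^2+o(1)$, its derivative there is

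$$(u,y)\mapsto\big(u-K[3C^2u-yC],\ u(0)\big)+o(1).$$

This is the identity plus a compact operator, so Eq (16) bounds its inverse uniformly. The second derivatives are uniformly bounded. The Newton–Kantorovich theorem gives a solution with $C=EA+o(1)$ and $m'=m+o(1)$.

**Positivity of the spectrum.** Suppose $C^-\ne0$ along a sequence, and put $f=C^-/\|C^-\|$. By (A1), $C^\sharp=EA+o(1)$. Along a subsequence, therefore, $K[\Psi'(C^\sharp)f]=Ev+o(1)$, where $v$ has non-negative spectra.

Near a non-silent $\omega$, the rescaled $\hat C$ converges in $L^1$ to an almost everywhere positive function. The mass of $\hat v_\omega$ on the set where $\hat C<0$ thus tends to zero. Eq (9) gives $\hat f\le\widehat{Ev^s}+o(1)$, where $v^s$ is the silent part of $v$.

Substituting this into the definition of $v$ shows that the spectra of $v^s$ are bounded by those of its image under the operator in (A2). Hence $v^s=0$ and $\|f\|\to0$, a contradiction. So $C$ defines a state, which is chaotic by Lemma 1.

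**Stability.** Eq (12) is equivalent to

$$u=K[Wu-yf],\qquad u(0)=\varepsilon y/\sqrt6,$$

where $W=(V-1)/\varepsilon^2=3C^2+o(1)$ and $f=\cos(\nu\tau/2)\,CV$. Suppose non-zero solutions exist along a sequence $\varepsilon\to0$. After passing to a subsequence, there are three cases.

*Case 1: $1-\kappa+|\nu|$ is bounded below.* Then $\sup|K|=O(\varepsilon^2)$, so $\|u\|=O(\varepsilon)\|u\|$, which is impossible.

*Case 2: $\zeta$ is bounded.* Then $\nu=O(\varepsilon^2)$, so $f=C+o(1)$. Eq (16) gives $u=0$.

*Case 3: $\zeta\to\infty$ and $\varepsilon^2\zeta\to0$.* By Eq (15), $\sup|K|=O(1/\zeta)$. Hence $y\ne0$ and $u=-y(K[f]+O(\zeta^{-2}))$. Evaluating at zero gives

$$\zeta\varepsilon/\sqrt6+\zeta K[f](0)\to0. \tag{17}$$

The spectrum of $f$ concentrates at distances $O(\varepsilon+|\nu|)$ from $\Omega$, and $(\varepsilon+|\nu|)^2=o(\varepsilon^2\zeta)$. Let $(\bar\mu,\bar\nu)\ne(0,0)$ be a limit of $(1-\kappa,\nu)/(\varepsilon^2\zeta)$. Eq (15) gives

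$$\zeta K[f](0)\to\sum_\omega\frac{A_\omega(0)}{\bar\mu+i\bar\nu\ell_\omega}.$$

This sum is positive if $\bar\nu=0$ and is not real otherwise. Both possibilities contradict Eq (17).

Lemma 2 completes the proof. ∎

### Response of a single band

Eq (8) is a nonlocal eigenvalue problem, of the kind studied for pulses in reaction-diffusion systems [14]. For one band it can be solved explicitly. Let $P$ be a random variable with characteristic function $\operatorname{sech}$, put $U=1+P^2$, and define

$$\varrho(z)=\frac{2(z-3)}{2+\mathbb E[U/(U+z)]},\qquad\operatorname{Re}z\ge0.$$

The denominator has positive real part.

**Lemma 3.** *Let $\operatorname{Re}z\ge0$, $\sigma>0$ and $S(r)=\operatorname{sech}\sigma r$.*

*(a) If an even $u\in\mathcal A$ solves $(z+\sigma^2-\partial^2-6\sigma^2S^2)u=fS$ with $f\in\mathbb C$, then $f=\sigma^2\varrho(z/\sigma^2)\,u(0)$. In particular, $u(0)=0$ forces $f=0$ and $u=0$.*

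*(b) $\operatorname{Im}\varrho(z)$ has the sign of $\operatorname{Im}z$, and $\varrho\ge-2$ on $[0,\infty)$.*

*(c) An odd $u\in\mathcal A$ solving $(z+\sigma^2-\partial^2-2\sigma^2S^2)u=0$ is zero.*

*Proof.* Scale to $\sigma=1$ and put $\chi=\sqrt{1+z}$. The homogeneous equation in (a) has the solution

$$\psi(r)=e^{-\chi r}(3\tanh^2r+3\chi\tanh r+\chi^2-1),\qquad-\psi'(0)=\chi(z-3).$$

Multiplying by $\psi$ and integrating over $r>0$ gives $\chi(z-3)u(0)=f\int_0^\infty\psi S$. Using $S\tanh=-S'$ and $2S\tanh^2=S''+S$,

$$\int_0^\infty\psi S=\frac{3\chi}2-\frac z2\int_0^\infty e^{-\chi r}S\,dr=\frac\chi2\Big(3-\mathbb E\frac z{U+z}\Big).$$

This proves the formula. If $u(0)=0$, then $f=0$ and $u$ has zero Cauchy data, so $u=0$.

For (b), $\operatorname{Im}\varrho(z)$ is a positive multiple of

$$\operatorname{Im}z\,\Big(2+\mathbb E\frac{U(U+2\operatorname{Re}z-3)}{|U+z|^2}\Big).$$

Wherever the fraction is negative, it is at least $(U-3)/U$, which exceeds $-2$ almost surely. This gives the sign. Letting $\operatorname{Im}z\to0$ shows that $\varrho$ increases on $[0,\infty)$ from $\varrho(0)=-2$.

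For (c), $u$ decays exponentially, and $1-\partial^2-2S^2$ is a non-negative self-adjoint operator whose kernel is spanned by the even function $S$. ∎

### Adaptation and synaptic filtering: proof of Theorem 2

Rescale $r$ so that $d_{\pm\omega_0}=1$ and $d_0=\eta^{-2}$. By Eq (10), $\eta\to0$ as $g_w\to\infty$. With $A_0=Y$ and $A_{\pm\omega_0}=Z/2$, Eq (7) reads

$$(m-\eta^{-2}\partial^2)Y=Y^3+\tfrac32YZ^2,\qquad(m+\delta-\partial^2)Z=\tfrac34Z^3+3Y^2Z,\qquad Y(0)+Z(0)=1. \tag{18}$$

In Eq (8) put $u_0=u$ and $u_{\pm\omega_0}=(v\pm q)/2$, with $u,v$ even and $q$ odd. Write $z_1=z_{\omega_0}$, $K_0=(z_0+m+\eta^{-2}p^2)^{-1}$ and $K_1=(z_1+m+\delta+p^2)^{-1}$. Then

$$\begin{aligned}u&=K_0\big[(3Y^2+\tfrac32Z^2)u+3YZv-yY\big],\\ v&=K_1\big[(3Y^2+\tfrac94Z^2)v+6YZu-yZ\big],\\ q&=K_1\big[(3Y^2+\tfrac34Z^2)q\big],\qquad u(0)+v(0)=0.\end{aligned} \tag{19}$$

The numbers $z_0,z_1$ lie in the same closed quadrant, and $|z_0|\ge|z_1|$. Since $\int|K_0|\le\pi\eta/\sqrt m$,

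$$\|K_0[Zf]\|=o(1)\|f\|\quad\text{as }\eta\to0, \tag{20}$$

whenever $Z$ converges in $\mathcal A$ to a function with bounded spectrum.

**The fast state.** Take $Y=0$, $Z=\operatorname{sech}(\sqrt{3/8}\,r)$ and $m=3/8-\delta$. This solves Eq (18), and $m>0$ because $a<6/23$. For small $\eta$, Eq (20) gives (A2) and forces $u=0$ in Eq (19). Then $v(0)=0$, and Lemma 3 gives $y=0$ and $v=q=0$. The solution is admissible.

**The slow state: linear estimate.** Put

$$m^\circ=a^2/2,\qquad Y^\circ(r)=a\operatorname{sech}(a\eta r/\sqrt2),\qquad Z^\circ(r)=b\operatorname{sech}(\sqrt{3/8}\,br).$$

Eq (5) says that $m^\circ+\delta-3a^2=3b^2/8$. In particular, $\vartheta:=3a^2/(m^\circ+\delta)<1$.

Let $(Y,Z,m)=(Y^\circ,Z^\circ,m^\circ)+o(1)$ as $\eta\to0$, and let $z_1$ stay bounded. We claim that Eq (19) cannot hold up to errors $o(1)$ with $\|u\|+\|v\|+\|q\|+|y|=1$.

Suppose it does, and pass to subsequences. If $z_0$ is bounded, Eq (20) and (W1), applied in the variable $\eta r$, give $u(r)=\bar u(\eta r)+o(1)$. If $|z_0|\to\infty$, this holds with $\bar u=0$. In either case (W2) gives $YZu\to a\bar u(0)Z^\circ$.

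The operator $K_1[3Y^2\,\cdot\,]$ has norm at most $\vartheta+o(1)$ and converges strongly to $3a^2K_1$. The remaining terms in the equations for $v$ and $q$ are precompact by (W1). A Neumann series shows that $v$ and $q$ converge. We keep the same letters for the limits.

Lemma 3(c) gives $q=0$, and Lemma 3(a) gives

$$6a\bar u(0)-y=\tfrac38b\,\varrho_1v(0),\qquad\varrho_1=\varrho\big(8z_1/(3b^2)\big).$$

If $|z_0|\to\infty$, then $v(0)=-\bar u(0)=0$, so all the limits vanish. Otherwise Lemma 3(a) also gives $-y=\tfrac12a\,\varrho_0\bar u(0)$, with $\varrho_0=\varrho(2z_0/a^2)$. Using $v(0)=-\bar u(0)$,

$$\big(6a+\tfrac12a\,\varrho_0+\tfrac38b\,\varrho_1\big)\,\bar u(0)=0.$$

By Lemma 3(b), the bracket is not real unless both $z_0$ and $z_1$ are real. In that case it is at least $5a-3b/4$, which is positive because $a>3/23$. So $\bar u(0)=v(0)=0$, and again all the limits vanish. This contradicts the normalization and proves the claim.

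**The slow state: existence and stability.** Write Eq (18) in fixed-point form, using $K_0,K_1$ at $z_0=z_1=0$. By Eq (20) and (W2), the residual at $(Y^\circ,Z^\circ,m^\circ)$ is $o(1)$. The derivative there is the identity plus a compact operator, and agrees up to $o(1)$ with the $(u,v,y)$ part of Eq (19). The claim bounds its inverse uniformly. The Newton–Kantorovich theorem gives an exact real even solution within $o(1)$.

If (A3) failed along a sequence $\eta\to0$, the claim would force $|z_1|\to\infty$. Both multipliers would then be $O(1/|z_1|)$, so that $q=0$, $y\ne0$ and

$$0=u(0)+v(0)=-y\Big(\frac a{z_0}+\frac b{z_1}+o(|z_1|^{-1})\Big).$$

This is impossible, since $|a/z_0+b/z_1|\ge b/|z_1|$ for numbers in one quadrant.

**The slow state: positivity.** Apply Eq (9) to $(Y,Z)$. If the negative parts do not vanish along a sequence $\eta\to0$, normalize them so that $\|Y^-\|+\|Z^-\|=1$.

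In the bound for $Y^-$, the terms containing $Z^\sharp$ are $o(1)$ by Eq (20), and the other term is precompact in the variable $\eta r$. In the bound for $Z^-$, the terms containing $Z^\sharp$ are precompact in the variable $r$. The limiting spectra are strictly positive, so these precompact terms have vanishing mass on $\{\hat Y<0\}$ and $\{\hat Z<0\}$ respectively.

Only $K_1[3(Y^\sharp)^2Z^-]$ remains, which gives $1\le\vartheta+o(1)$, a contradiction. Hence $\hat Y,\hat Z\ge0$. Solutions of Eq (18) that vanish at infinity decay exponentially, so these spectra are analytic and positive almost everywhere. This gives (A1), and (A2) is empty.

**Conclusion.** For large $g_w$, Theorem 3 applies to both solutions. Undoing the rescaling with Eq (10) gives the stated profiles. Theorem 3 allows arbitrary $o(\varepsilon^2)$ changes in the filter. For small $\varepsilon$, the conclusions therefore hold for all parameters within distance $\varepsilon^3$ of those chosen. ∎

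### Any number of timescales: proof of Theorem 4

Choose $5n$ rationally independent positive numbers $f_{jl}$. Let $\Omega_j=\{\pm f_{j1}\pm\dots\pm f_{j5}\}$, and put

$$\Phi(z)=\sum_{j=1}^n\sum_{\omega\in\Omega_j}\frac1{T_j(z-i\omega)},\qquad k_\varepsilon(z)=k_0(z)=e^{-Dz}\frac{\Phi(z)}{1+\Phi(z)}.$$

The function $\Phi$ has positive real part in the right half-plane and is imaginary on the imaginary axis. So $k_0$ is a filter, and $|k_0|^{-2}=1+|\Phi|^{-2}$ on that axis. Condition (F1) holds with $\Omega=\bigcup_j\Omega_j$. On $\Omega_j$ we have $\delta_\omega=0$, $d_\omega=T_j^2$ and $\ell_\omega=T_j+D$. Since $k_0(i\omega)=e^{-iD\omega}$ on $\Omega$, condition (F2) holds for small $D>0$.

Fix $j$. Put $m=\frac12(3/4)^5$ and $S(r)=\operatorname{sech}(\sqrt m\,r/T_j)$. Let $A_\omega=2^{-5}S$ on $\Omega_j$, and let all other components be silent. This family represents $S\prod_l\cos f_{jl}\tau$. Rational independence and $\cos^3x=\frac34\cos x+\frac14\cos3x$ show that it solves Eq (7).

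Rational independence also decouples each silent component in Eq (8), with potential $3\cdot2^{-5}S^2$. Since $3\cdot2^{-5}/m=6(2/3)^5<1$, condition (A2) holds and these components vanish.

On $\Omega_j$, identified with $\{\pm\}^5$, the number $z_\omega$ is constant. Multiplication by $3A^2$ acts as $6mS^2M$, where

$$M=\begin{pmatrix}2/3&1/3\\1/3&2/3\end{pmatrix}^{\otimes5}.$$

The eigenvectors of $M$ are the products of $l$ distinct signs, with eigenvalue $3^{-l}$. The corresponding component of $u$ has parity $(-1)^l$ in $r$.

- For $l=0$, the component vanishes at the origin, so it and $y$ are zero by Lemma 3(a).
- For $l=1$, it is zero by Lemma 3(c).
- For $l\ge2$, it is fixed by an operator of norm at most $6\cdot3^{-l}<1$, so it is zero.

The solution is therefore admissible. Theorem 3 gives a state with

$$\Delta(\tau)/\Delta(0)=S(\varepsilon\tau)\prod_l\cos f_{jl}\tau+o(1).$$

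These $n$ states are distinct because their spectra concentrate on disjoint sets. The product of cosines is almost periodic, so it comes arbitrarily close to one in every sufficiently long interval. Hence $\varepsilon\,t_c\to T_j\operatorname{arcosh}(10)/\sqrt m$. ∎

### Synaptic filtering alone: proof of Theorem 1

We first show that $c\ge0$. In the notation of Lemma 1, $c=K[wc]$, where $w=n/c$ is non-negative and has a non-negative spectrum. The compact self-adjoint operator $K^{1/2}wK^{1/2}$ preserves non-negative spectra. It fixes $K^{1/2}[n]$, whose spectrum is positive, so its largest eigenvalue is one. The same is then true of $w^{1/2}Kw^{1/2}$, which fixes $w^{1/2}c$. For $g_w=0$, the kernel of $K=\sum_{l\ge1}G^l$ is strictly positive. By the Perron–Frobenius theorem, $c$ has constant sign.

The rest adapts the comparison argument of Amick and Toland [15]. With $c_0=c(0)$, the function $\rho=c/c_0$ takes values in $[0,1]$ and solves

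$$(1-\partial^2)(1-\tau_s^2\partial^2)\rho=f(\rho),\qquad f(\rho)=g^2\,\frac{1-c_0}{c_0}\arcsin(c_0\rho).$$

The function $f$ increases with $\rho$. For $\rho\in(0,1]$ it strictly decreases with $c_0$, because

$$\partial_{c_0}\log f\le-\frac1{c_0(1-c_0)}+\frac1{c_0\sqrt{1-c_0^2}}<0.$$

Multiplying the differential equation by $\rho'$ and integrating over $\tau>0$ gives

$$\tau_s^2\,\rho''(0)^2=1-2\int_0^1f,\qquad\rho''(0)\le0.$$

Two states with the same $c_0$ thus have the same Cauchy data and coincide.

Suppose instead that $c_1(0)<c_2(0)$. Then $f_1>f_2$ on $(0,1]$, so $\rho_1''(0)>\rho_2''(0)$. The even functions $u=\rho_1-\rho_2$ and $v=u''-u$ satisfy $u(0)=0$, $v(0)>0$ and

$$u''=u+v,\qquad\tau_s^2v''=v+f_1(\rho_1)-f_2(\rho_2).$$

As long as $u\ge0$, we have $f_1(\rho_1)\ge f_2(\rho_2)$. Both functions therefore remain convex and increasing for all $\tau>0$. This contradicts $u\to0$. ∎
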